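# The Exact Anytime Error of the Silver Stepsize Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kornowski and Shamir showed that gradient descent with silver stepsizes has no vanishing anytime guarantee on smooth convex functions. We determine its worst-case error, in unrestricted dimension, exactly at every stopping time $T$. The answer is a closed formula in the binary digits of $T$, and its logarithm behaves like the maximum of a random walk. With $p=\log_2(1+\sqrt2)$, the error is at most $T^{-p+\varepsilon}$ at almost all stopping times, yet it is $O(T^{-p})$ only on a set of density zero. The formula comes from an upper bound for every prefix of every schedule built by symmetric concatenation. We show that this bound is attained for a subclass that includes schedules with the optimal anytime exponent.

## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be convex and $L$-smooth with a minimizer $x^*$, and write $f^*=f(x^*)$. Gradient descent (GD) with stepsizes $(\eta_t)_{t\ge0}$ iterates $x_{t+1}=x_t-\eta_t\nabla f(x_t)$. We rescale so that $L=1$, and measure a schedule by

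$$R_T=\sup_{d,\,f,\,x^*,\,x_0\ne x^*}\ \frac{f(x_T)-f^*}{\frac12\|x_0-x^*\|^2}.$$

A constant stepsize in $(0,2)$ gives $R_T=\Theta(1/T)$. Schedules with occasional long steps can do better (Grimmer et al., 2023; Altschuler and Parrilo, 2025). Put $\rho=1+\sqrt2$ and $p=\log_2\rho\approx1.2716$, and let $\nu(t)$ be the exponent of the largest power of two dividing $t$. The *silver schedule* $\eta_t=1+\rho^{\nu(t+1)-1}$ satisfies $R_T=O(T^{-p})$ when $T=2^n-1$. No predetermined schedule improves this by more than a constant factor (Jeong and Hong, 2026).

Kornowski and Shamir (2024) asked what happens when $T$ is not chosen in advance. They showed that one long step can overshoot: if $\eta_T\ge2$ and $\sum_{t<T}\eta_t\ge1$, then

$$R_{T+1}\ \ge\ \frac1{16}\left(\frac{\eta_T}{\sum_{t<T}\eta_t}\right)^2. \tag{1}$$

It follows that the silver schedule has $R_T\not\to0$. Their question about the best anytime exponent has since been answered. Zhang et al. (2025) constructed a schedule with $R_T=O(T^{-2p/(p+1)})\approx O(T^{-1.119})$ for all $T$, and Ye and Liu (2026) proved that this exponent is optimal for nonnegative stepsizes.

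These results leave the silver schedule itself largely undescribed. Its guarantee is optimal at $T=2^n-1$, and (1) shows that it is lost one step later. Such times are exponentially rare, which leads to the following question.

**Question.** *How far can (1) be improved for the silver schedule? What is its worst-case error at an arbitrary stopping time?*

We show that for every $T$ the silver schedule satisfies $R_T=E_T$, where

$$E_T:=\max_{0\le k\le T}\ \frac{\prod_{t<k}(\eta_t-1)^2}{1+2\sum_{t=k}^{T-1}\eta_t}. \tag{2}$$

The term $k=T$ is the error on the quadratic $x^2/2$, and the term $k=0$ is the error on the worst Huber function. The remaining terms describe an adversary who amplifies the error as the quadratic does until time $k$, and afterwards slows GD as a Huber function does.

**Earlier exact rates and lower bounds.** For the silver schedule, Wang et al. (2024) found the exact worst-case error and gradient norm at $T=2^n-1$. Grimmer et al. (2024) and Zhang and Jiang (2024) gave exact rates at the *end* of concatenated schedules. For constant stepsizes in $(0,2)$, the error is the larger of the two extreme terms in (2), as conjectured by Drori and Teboulle (2014) and proved by Kim (2024). In the first two cases the Huber term is always a maximizer, and in none of them is an intermediate term needed.

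On the lower bound side, Tsai et al. (2026, Lemma 3.1) sharpened (1) and allowed the overshoot to occur before the last step. Ma and Chen (2026), Jung et al. (2026) and Ye and Liu (2026) chain many overshoots by moving to a new coordinate after selected long steps. The bound of Ye and Liu (2026, Lemma 2.4) has the same product shape as (2), but it loses a factor at every change of coordinate. Our example follows this plan with no loss. To our knowledge, no matching upper bound was known at general stopping times.

## 2 Results

The *weight* of a finite schedule $\sigma$ is $w(\sigma)=1+\sum_{\eta\in\sigma}\eta$. The *join* of two schedules of weights $a,a'$ is

$$\sigma\bowtie\sigma'=(\sigma,\,1+h,\,\sigma'),\qquad\text{where }h>0\text{ solves }\ h(a+h+a')=aa'. \tag{3}$$

Its weight is $a+h+a'$. The number $h$ is smaller than both $a$ and $a'$, increases in each of them, and equals $a/\rho$ when $a=a'$.

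A *block* is a schedule obtained from the empty schedule by repeated joins. These are the basic $s$-composable schedules of Grimmer et al. (2024), and they are primitive in the sense of Zhang and Jiang (2024). The silver blocks are $S_0=\emptyset$ and $S_{k+1}=S_k\bowtie S_k$. The block $S_k$ has length $2^k-1$ and weight $\rho^k$.

Our first result is a converse to the overshoot bound (1).

**Theorem 1.** *If $(\eta_0,\dots,\eta_{T-1})$ is a prefix of a block, then $R_T\le E_T$.*

Next we give a class of schedules for which equality holds. A *silver chain* is the infinite schedule generated by $\sigma^{(0)}=\emptyset$ and $\sigma^{(n+1)}=\sigma^{(n)}\bowtie S_{k_n}$, for some integers $k_n\ge0$. It is *balanced at $n$* if $\rho^{k_n}\le w(\sigma^{(n)})$. We write $|\sigma|$ for the length of $\sigma$.

**Theorem 2.** *Consider a silver chain, and let $|\sigma^{(n)}|<T\le|\sigma^{(n+1)}|$. Suppose that the chain is balanced at $n$ and, if $n\ge1$, also at $n-1$. Then $R_T=E_T$. The supremum is attained in dimension at most $k_n+2$, by the Moreau envelope of a maximum of finitely many linear functions.*

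The silver schedule is the chain with $k_n=n$, which is balanced everywhere. The schedule of Zhang et al. (2025) appends $\lfloor2\rho^j\rfloor\ge4$ copies of $S_j$ for $j=1,2,\dots$. It is balanced at every $n\ge1$, so (2) is also its exact error for all $T\ge5$. We do not claim equality for arbitrary blocks, or in a fixed dimension.

For the silver schedule the formula becomes explicit. Write $T=\sum_{i<n}b_i2^i$ with $b_i\in\{0,1\}$, allowing leading zeros, and set

$$s(T)=\sum_{i<n}b_i,\qquad M(T)=\max_{0\le k\le n}\ \sum_{i=k}^{n-1}(1-2b_i).$$

Thus $M(T)$ is the maximum of a walk that reads the $n$ digits from the left, going up at each zero and down at each one.

**Theorem 3.** *For the silver schedule and every $T\ge1$,*

$$R_T=\max_{0\le k\le n}\ \frac{\rho^{-2\sum_{i\ge k}b_i}}{1+2\sqrt2\sum_{i<k}b_i\rho^i},\qquad\text{and}\qquad \tfrac12\,\rho^{M(T)-n}\le R_T\le\rho^{M(T)-n}. \tag{4}$$

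*Moreover, the worst-case value of $\|\nabla f(x_T)\|/\|x_0-x^*\|$ is exactly $\rho^{-s(T)}$.*

In particular, $\max_{T\ge2}R_T=\rho^{-2}$, attained at every $T=2^k$ with $k\ge1$. Along these times the bound (1) tends to $\rho^{-2}/16$, so it can be improved by a factor of $16$ and no more. The other stopping times behave very differently.

**Corollary 4.** *The silver schedule has the following properties.*

1. *We have $\rho^{-2s(T)}\le R_T\le\rho^{-s(T)}$. Hence $R_T\to0$ along a sequence of stopping times if and only if $s(T)\to\infty$ along it.*
2. *If $T$ is uniform on $\{1,\dots,2^n-1\}$, then $\log_\rho(T^pR_T)/\sqrt n$ converges in distribution to $|Z|$, where $Z$ is standard normal. Hence $\{T:R_T\le T^{-p+\varepsilon}\}$ has density one for every $\varepsilon>0$, while $\{T:R_T\le T^{-p}(\log T)^C\}$ has density zero for every $C$.*
3. *For $0<\alpha<p$, the number of $T\le N$ with $R_T\ge T^{-\alpha}$ is $N^{H(\alpha/(2p))+o(1)}$, where $H$ is the binary entropy in bits.*

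So the unmodified silver schedule beats the optimal anytime exponent at almost all stopping times. Its typical loss relative to the silver rate is $\exp(\Theta(\sqrt{\log T}))$. Still, $R_T\ge1/T$ at $N^{0.966\ldots+o(1)}$ of the first $N$ times.

Finally, Kornowski and Shamir (2024, proof of Theorem 1) bound the anytime error from below by a constant over the sum of the stepsizes. The sharp form of that bound is the Huber term of (2). It can be met with equality at all times by a schedule with the optimal anytime exponent.

**Corollary 5.** *There is a silver chain such that, for every $T\ge1$,*

$$R_T=\frac1{1+2\sum_{t<T}\eta_t}=O\big(T^{-2p/(p+1)}\big).$$

The order of this rate is due to Zhang et al. (2025). The new part is the equality, which shows that the worst-case error itself decreases at every step.

## 3 Proofs

### 3.1 Blocks and cells

For a closed proper convex function $\varphi$ and $B>0$, let

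$$\varphi_B(x)=\min_z\Big\{\varphi(z)+\frac{\|x-z\|^2}{2B}\Big\}.$$

We use the following standard facts (Moreau, 1965).

- The convex $1$-smooth functions are exactly the functions $f=\varphi_1$.
- $\nabla f(x)=g$ if and only if $g\in\partial\varphi(x-g)$. In that case $f(x)=\varphi(x-g)+\frac12\|g\|^2$.
- $f$ and $\varphi$ have the same minimizers and the same minimum.

This view of GD is also used by Wang et al. (2024). Throughout, $z$ ranges over the domain of $\varphi$. If $g\in\partial\varphi(y)$ and $h\ge0$, then

$$\|y-hg-z\|^2\le h^2\|g\|^2-2h\big(\varphi(y)-\varphi(z)\big)+\|y-z\|^2. \tag{5}$$

The first lemma is known in substance (Grimmer et al., 2024; Zhang and Jiang, 2024; Zhang et al., 2025). We include a short proof in the form that we need.

**Lemma 6.** *Let $\sigma$ be a block of weight $a$.*

*(i) We have $\prod_{\eta\in\sigma}(\eta-1)=1/a$. Over any prefix of $\sigma$, we have $0<\prod(\eta-1)\le1-\frac1a\sum\eta$.*

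*(ii) Run $\sigma$ from $x$ to $\bar x$, and put $g=\nabla f(\bar x)$ and $y=\bar x-g$. Then for all $z$,*

$$a^2\|g\|^2+2a\big(\varphi(y)-\varphi(z)\big)+\|y-z\|^2\le\|x-z\|^2. \tag{6}$$

*Proof.* For the empty block, (i) is trivial and (6) is the subgradient inequality. Assume both parts for $\sigma$ and $\sigma'$, and let $A=a+h+a'$ be the weight of their join.

For (i), the full product is $h/(aa')=1/A$. The bound for a prefix of $\sigma$ is inherited. A prefix that contains the join step, followed by steps of $\sigma'$ with sum $\Sigma$, has product at most
$$\frac ha\Big(1-\frac\Sigma{a'}\Big)=1-\frac{a+h+\Sigma}{A}.$$

For (ii), let $(y,g)$ and $(y',g')$ be the pairs at the ends of $\sigma$ and $\sigma'$. The second block starts at $y-hg$, so (6) for $\sigma'$ and (5) give

$$a'^2\|g'\|^2+2a'\big(\varphi(y')-\varphi(z)\big)+\|y'-z\|^2\le h^2\|g\|^2-2h\big(\varphi(y)-\varphi(z)\big)+\|y-z\|^2. \tag{7}$$

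Averaging the cases $z=y$ and $z=y'$ yields

$$a'^2\|g'\|^2+(a'-h)\big(\varphi(y')-\varphi(y)\big)\le h^2\|g\|^2. \tag{8}$$

Put $\mu=a^2/h^2-1>0$. Equation (3) gives $(a-h)(a'-h)=2h^2$ and $a/h=A/a'$. Hence $\mu(a'-h)=2(a+h)$ and $(1+\mu)a'^2=A^2$. Add (6) for $\sigma$, (7), and $\mu$ times (8). All terms in $y$ and $g$ cancel, leaving (6) for the join. ∎

Inequalities (7) and (8) hold for any two blocks separated by a step $1+h$ with $h\ge0$, since their derivation did not use (3).

A *cell* is a block $\sigma_i$, of weight $a_i$, followed by one step $1+h_i$. Every prefix of a block splits into cells by the following recursion on $\sigma\bowtie\sigma'$. If the prefix lies within $\sigma$, recurse into $\sigma$. Otherwise $\sigma$ and the join step form the first cell, and we recurse into $\sigma'$.

Let the cells be $1,\dots,m$. For a parameter $B>0$, define

$$c_j=\sum_{i\le j}(a_i+h_i),\qquad \Pi_j=\prod_{i\le j}\frac{a_i^2}{h_i^2},\qquad B_j=B+2(c_m-c_j)\qquad(0\le j\le m),$$

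$$\tau_i=c_{i-1}+a_i=c_i-h_i,\qquad P_i=\Pi_{i-1}a_i^2=\Pi_ih_i^2\qquad(1\le i\le m).$$

Here $c_j$ is the sum of the stepsizes in the first $j$ cells. Since $h_i<a_i$, we have $1=\Pi_0<\Pi_1<\dots<\Pi_m$.

Let $u_j$ be the iterate after $j$ cells, and let $(y_i,g_i)$ be the pair at the end of $\sigma_i$. Thus $u_0=x_0$, $u_i=y_i-h_ig_i$ and $u_m=x_T$.

**Lemma 7.** *With $B=1$, we have $E_T=\max_{0\le j\le m}1/(\Pi_jB_j)$. Moreover,*

$$P_i\le\Pi_j(\tau_i-c_j)^2\qquad\text{for all }1\le i\le m,\ 0\le j\le m, \tag{9}$$

*with equality if $j\in\{i-1,i\}$.*

*Proof.* By Lemma 6(i), the term of (2) at the end of cell $j$ is $1/(\Pi_jB_j)$. Any other term is reached from the start of some cell $i$ by a prefix of $\sigma_i$, with sum $\Sigma$ say. This multiplies the term by at most $(1-\Sigma/a_i)^2/(1-2\Sigma/B_{i-1})$. That factor is at most $1$ because $B_{i-1}\ge2a_i$.

The equality cases of (9) hold by definition, and the case $j>i$ follows by monotonicity. Now let $1\le j<i$. Let $a'$ be the weight of the right-hand block in the join that produced cell $j$. The later cells form a prefix of that block, so $r:=\tau_i-c_j$ lies in $[0,a']$.

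The inequality $a_jr\le h_j(a_j+h_j+r)$ is affine in $r$. It holds at $r=0$, and at $r=a'$ by (3). Hence it holds for our $r$, which says that
$$\Pi_j(\tau_i-c_j)^2\le\Pi_{j-1}(\tau_i-c_{j-1})^2.$$
Descending from $j=i-1$ proves (9). ∎

### 3.2 Proof of Theorem 1

For a polynomial $Q$ of degree at most two, define the potential

$$\Psi_i(Q,z)=Q(\tau_i)\|g_i\|^2+Q'(\tau_i)\big(\varphi(y_i)-\varphi(z)\big)+\tfrac12Q''\,\|y_i-z\|^2.$$

The next lemma says that this potential decreases along any suitable parabola that passes above the points $(\tau_i,P_i)$.

**Lemma 8.** *Let $1\le l<r\le m$ and $0\le\frac12Q''\le\Pi_l$. Suppose that $Q(\tau_i)\ge P_i$ for $l\le i\le r$, with equality at $l$ and $r$. Then $\Psi_r(Q,z)\le\Psi_l(Q,z)$ for all $z$.*

*Proof.* Let $Q_0$ be the affine function through $(\tau_l,P_l)$ and $(\tau_r,P_r)$, and put $Q_\kappa=Q_0+\kappa(\tau-\tau_l)(\tau-\tau_r)$. Then $Q=Q_\kappa$ for $\kappa=\frac12Q''$. We have

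$$\Psi_r(Q_\kappa,z)-\Psi_l(Q_\kappa,z)=Y+\kappa X(z),$$

where $Y$ depends on neither $z$ nor $\kappa$, and

$$X(z)=(\tau_r-\tau_l)\big(\varphi(y_r)+\varphi(y_l)-2\varphi(z)\big)+\|y_r-z\|^2-\|y_l-z\|^2.$$

Observe that $X(y_l)+X(y_r)=0$. So if $Y+\bar\kappa X(z)\le0$ for all $z$, then $Y\le0$. The same inequality then holds for every $\kappa\in[0,\bar\kappa]$. It therefore suffices to prove the conclusion for a single $\bar\kappa\ge\frac12Q''$. We do so by induction on $r-l$.

If $r=l+1$, take $\bar\kappa=\Pi_l$. Then $Q_{\bar\kappa}=\Pi_l(\tau-c_l)^2$, and the conclusion is (7) multiplied by $\Pi_l$.

If $r>l+1$, let $\bar\kappa\ge\frac12Q''$ be the largest value such that $Q_{\bar\kappa}(\tau_i)\ge P_i$ for all $l<i<r$. Equality holds at some $k$ with $l<k<r$. By (9), the polynomial $\Pi_l(\tau-c_l)^2-Q_{\bar\kappa}$ is zero at $\tau_l$, nonpositive at $\tau_{l+1}$, and nonnegative at $\tau_r$. Its quadratic coefficient is therefore nonnegative, so $\bar\kappa\le\Pi_l\le\Pi_k$. Apply the induction hypothesis to $Q_{\bar\kappa}$ on $(l,k)$ and on $(k,r)$. ∎

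We will use the following *sweeping argument* twice. Given numbers $e_1,\dots,e_m$, call $i$ *$\lambda$-extreme* if it maximizes $e_i+\lambda\tau_i$. Suppose that functions $W_i(\lambda)$, defined on an interval, satisfy two conditions:

- each $W_i$ is nonincreasing;
- $W_r(\lambda)\le W_l(\lambda)$ whenever $l<r$ are both $\lambda$-extreme.

Then $W_r(\lambda')\le W_l(\lambda)$ whenever $\lambda\le\lambda'$, $l\le r$, $l$ is $\lambda$-extreme and $r$ is $\lambda'$-extreme. To see this, walk along the upper concave hull of the points $(\tau_i,e_i)$. Each move either increases $\lambda$ at a fixed point or passes to the right along an edge.

Theorem 1 is the case $B=1$ of part (b) below, combined with Lemma 7. The proof moves the comparison point $z$ by convex combinations, an idea taken from the last-iterate analysis of Zamani and Glineur (2023).

**Proposition 9.** *Consider cells with $0<h_i<a_i$ that satisfy (9). Let $B>0$ and $\beta_*=\min_{0\le j\le m}\Pi_jB_j$.*

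*(a) If $\beta_*=B_0$, then $\varphi_B(u_m)\le\varphi_{B_0}(u_0)$.*

*(b) In all cases, $\varphi_B(u_m)-f^*\le\|u_0-x^*\|^2/(2\beta_*)$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Any consecutive range of cells inherits (9).

Let $j$ minimize $\Pi_jB_j$ over $1\le j\le m$. The cells $j+1,\dots,m$ satisfy the hypothesis of (a), so $\varphi_B(u_m)\le\varphi_{B_j}(u_j)$. Discard these cells and replace $B$ by $B_j$. This leaves $B_0,\dots,B_j$ and $\beta_*$ unchanged. We may thus assume that

$$\beta:=\Pi_mB\le\Pi_jB_j\qquad\text{for }1\le j\le m. \tag{10}$$

*Step 1: a family of upper bounds.* Put $\Lambda(\tau)=\beta(B_0-2\tau)$ and $V_i=\sqrt{P_i+\Lambda(\tau_i)}>0$. For $v>0$, let

$$W_i(v)=\inf_z\Big\{2\beta\varphi(y_i)-2vV_i\big(\varphi(y_i)-\varphi(z)\big)+v^2\|y_i-z\|^2+P_i\|g_i\|^2\Big\}.$$

We claim that

$$2\beta\,\varphi_B(u_m)\le W_i(v)\qquad\text{if }0<v\le\sqrt{\Pi_m}\text{ and }i\text{ maximizes }V_i+v\tau_i. \tag{11}$$

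We verify the two conditions of the sweeping argument with $e_i=V_i$.

First, $W_i$ is nonincreasing. For $v'>v$, replace $z$ by $y_i+\frac v{v'}(z-y_i)$ and use the convexity of $\varphi$.

Before checking the second condition, we bound $v$. For $1\le l<m$,

$$\Pi_l(\tau-c_l)^2+\Lambda(\tau)=\Pi_l\Big(\tau-c_l-\frac\beta{\Pi_l}\Big)^2+\beta\Big(B_l-\frac\beta{\Pi_l}\Big).$$

The last term is nonnegative by (10), so the square root of this expression is $\sqrt{\Pi_l}$-Lipschitz in $\tau$. It equals $V_l$ at $\tau_l$ and $V_{l+1}$ at $\tau_{l+1}$. If $l$ is $v$-extreme, then $v(\tau_{l+1}-\tau_l)\le V_l-V_{l+1}$, and hence $v^2\le\Pi_l$. In particular, only $m$ is $\sqrt{\Pi_m}$-extreme.

Now let $l<r$ both be $v$-extreme. Put $K=\max_k(V_k+v\tau_k)$ and $Q(\tau)=(K-v\tau)^2-\Lambda(\tau)$. Then $Q(\tau_k)\ge P_k$ for all $k$, with equality at $l$ and $r$, and $\frac12Q''=v^2\le\Pi_l$. For $i\in\{l,r\}$ we have $Q'(\tau_i)=2\beta-2vV_i$, so the expression inside $W_i(v)$ is $2\beta\varphi(z)+\Psi_i(Q,z)$. Lemma 8 gives $W_r(v)\le W_l(v)$.

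By sweeping, it remains to prove (11) for $i=m$ and $v=\sqrt{\Pi_m}$. Here $V_m=\sqrt{\Pi_m}(B+h_m)$, so the expression inside $W_m$ equals

$$\Pi_m\Big[2B\varphi(z)+h_m^2\|g_m\|^2-2h_m\big(\varphi(y_m)-\varphi(z)\big)+\|y_m-z\|^2\Big].$$

By (5), this is at least $\Pi_m\big[2B\varphi(z)+\|u_m-z\|^2\big]\ge2\beta\varphi_B(u_m)$. This proves (11).

For the next two steps, note that (9) with $j=0$ gives $P_k\le\tau_k^2$, with equality at $k=1$. Also $\tau_1=a_1$.

*Step 2: the case $\beta\ge B_0$.* Here $\beta_*=B_0$. We prove (a), which implies (b). On $[0,B_0/2]$, the function

$$D(\tau):=\frac{\Lambda(\tau)+\tau^2}{(B_0-\tau)^2}=\frac\beta{B_0}-\Big(\frac\beta{B_0}-1\Big)\frac{\tau^2}{(B_0-\tau)^2}$$

is positive and nonincreasing. Take $v=\sqrt{D(a_1)}$, so that $v^2\le\beta/B_0\le\Pi_m$. We have $V_k\le v(B_0-\tau_k)$ for all $k$, with equality at $k=1$. Thus (11) applies with $i=1$.

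Fix $z$, and write $\omega=B_0-a_1$ and $\Delta=\varphi(y_1)-\varphi(z)$. Since $V_1=v\omega$ and $P_1=v^2\omega^2-\Lambda(a_1)$, (11) gives

$$2\beta\big(\varphi_B(u_m)-\varphi(z)\big)\le2\beta\Delta-\Lambda(a_1)\|g_1\|^2+v^2\Big[\|y_1-z\|^2-2\omega\Delta+\omega^2\|g_1\|^2\Big].$$

The bracket is nonnegative by (5), so we may replace $v^2$ by $\beta/B_0$. Multiplying by $B_0/\beta$ and using (6), we obtain

$$2B_0\big(\varphi_B(u_m)-\varphi(z)\big)\le a_1^2\|g_1\|^2+2a_1\Delta+\|y_1-z\|^2\le\|u_0-z\|^2.$$

Optimizing over $z$ proves (a).

*Step 3: the case $\beta<B_0$.* Here $\beta_*=\beta$, and only (b) is claimed. We sweep again, now with $e_k=P_k-\tau_k^2$ and

$$U_k(\lambda)=P_k\|g_k\|^2+(2\tau_k-\lambda)\big(\varphi(y_k)-f^*\big)+\|y_k-x^*\|^2,\qquad\lambda\ge0.$$

Each $U_k$ is nonincreasing because $\varphi\ge f^*$. If $l<r$ are both $\lambda$-extreme, apply Lemma 8 with $z=x^*$ and $Q(\tau)=\tau^2-\lambda\tau+\max_k(e_k+\lambda\tau_k)$. This gives $U_r(\lambda)\le U_l(\lambda)$.

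The index $1$ is $0$-extreme, and $U_1(0)\le\|u_0-x^*\|^2$ by (6). Consequently,

$$U_i(\lambda)\le\|u_0-x^*\|^2\qquad\text{if }\lambda\ge0\text{ and }i\text{ maximizes }e_i+\lambda\tau_i. \tag{12}$$

Choose $i$ to maximize $V_i+\tau_i$. Call the maximum $K$, and put $\lambda=2(K-\beta)$. Since
$$V_1^2=(\beta-a_1)^2+\beta(B_0-\beta),$$
we have $K\ge V_1+a_1\ge\beta$, and so $\lambda\ge0$.

Squaring $V_k\le K-\tau_k$ gives $e_k+\lambda\tau_k\le K^2-\beta B_0$, with equality at $k=i$. Hence (12) applies to $i$. Finally, $2\beta-2V_i=2\tau_i-\lambda$. So (11) with $v=1$ and $z=x^*$ yields

$$2\beta\big(\varphi_B(u_m)-f^*\big)\le U_i(\lambda)\le\|u_0-x^*\|^2.\qquad∎$$

### 3.3 Proof of Theorem 2

By Theorem 1, it suffices to construct an example with error $E_T$.

Split the first $T$ steps into cells, and take $B=1$. The first block is $\sigma^{(n)}$. The others are silver blocks of strictly decreasing order below $k_n$, each with $h_i=a_i/\rho$. In particular $m\le k_n+1$. Balance at $n$ gives $\rho^{k_n-1}\le h_1\le a_1/\rho$. Therefore

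$$h_i\le a_i/\rho\quad(i\le m),\qquad a_{i+1}\le h_i\quad(i<m).$$

Put $G_i=P_i^{-1/2}$. Then $a_iG_i=\Pi_{i-1}^{-1/2}$ and $h_iG_i=\Pi_i^{-1/2}$, and $G_i$ is nondecreasing in $i$.

Let $j$ be the *smallest* minimizer of $\Pi_jB_j$, and put $\delta=\Pi_j^{-1/2}/B_j$. If $j\ge1$, the inequality $\Pi_jB_j<\Pi_{j-1}B_{j-1}$ simplifies to $B_j(a_j-h_j)<2h_j^2$. Since $a_j-h_j\ge\sqrt2h_j$, we get

$$1\le B_j<\sqrt2\,h_j,\qquad\text{and hence}\qquad a_j>1,\quad \delta>G_j/\sqrt2. \tag{13}$$

It follows that $\sigma_1,\dots,\sigma_j$ are nonempty. Each of them is a join $(\sigma_L,1+h',\sigma_R)$ whose weights satisfy $a_L\ge a_R$. For $\sigma_1$, this is balance at $n-1$. Define

$$\theta_i=\frac{a_R+h'}{2a_L}\le\frac{1+1/\rho}2=\frac1{\sqrt2}.$$

Then $a_i=(1+2\theta_i)a_L$. The join equation $h'a_i=a_La_R$ gives

$$h'(1+\theta_i)=a_L\theta_i,\qquad (a_L+h')\theta_i=a_R. \tag{14}$$

**The function.** Let $\mathbf e_0,\dots,\mathbf e_j$ be the standard basis of $\mathbb R^{j+1}$. For $1\le i\le j$, set

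$$\xi_i=G_i\big((1+\theta_i)\mathbf e_{i-1}+\theta_i\mathbf e_i\big),\qquad \zeta_i=-G_i\mathbf e_i.$$

Define

$$\varphi(y)=\max\Big\{0,\ \delta\langle\mathbf e_j,y\rangle,\ \langle\xi_i,y\rangle,\ \langle\zeta_i,y\rangle:\ 1\le i\le j\Big\},\qquad f=\varphi_1,\qquad x_0=\mathbf e_0.$$

Then $x^*=0$, $f^*=0$ and $\|x_0-x^*\|=1$.

Taking Moreau envelopes of such maxima follows Ma and Chen (2026) and Ye and Liu (2026). Here the gradient changes direction at the join step inside each block. Within a block, the trajectory is an orthogonal sum of two one-dimensional sequences, a device also used by Jeong and Hong (2026).

The subgradients of $\varphi$ that we need are the following.

- **$\xi_i$ is a subgradient on the cone generated by $\mathbf e_{i-1}$ and $\mathbf e_{i-1}-\mathbf e_i$.** Its inner products with these generators are $G_i(1+\theta_i)$ and $G_i$. Only two other vectors in the maximum can give a positive inner product. The vector $\xi_{i-1}$, if present, gives $G_{i-1}\theta_{i-1}\le G_i$ on both. The vector $\zeta_i$ gives $0$ and $G_i$.
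- **$\zeta_i$ is a subgradient on the ray generated by $-\mathbf e_i$.** No other vector has a negative $i$-th coordinate.
- **$\delta\mathbf e_j$ is a subgradient on the ray generated by $\mathbf e_j$.** The only competitor is $\xi_j$, if present, and $G_j\theta_j<\delta$ by (13).

**The trajectory.** Suppose that GD starts at $x$ and uses a constant gradient $g$ for steps with sum $r-1$. The gradient at the resulting iterate is again $g$, provided that $g\in\partial\varphi(x-rg)$.

We use this observation to show by induction that $u_i=\Pi_i^{-1/2}\mathbf e_i$ for $0\le i\le j$. The case $i=0$ is the definition of $x_0$. Assume that $u_{i-1}=a_iG_i\mathbf e_{i-1}$. For $1\le r\le a_L$,

$$u_{i-1}-r\xi_i=G_i\Big[(a_L-r)(1+2\theta_i)\,\mathbf e_{i-1}+r\theta_i(\mathbf e_{i-1}-\mathbf e_i)\Big]$$

lies in the cone above. So the gradient is $\xi_i$ throughout $\sigma_L$, including at its last iterate. By (14), the step $1+h'$ then leads to

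$$u_{i-1}-(a_L+h')\xi_i=a_R\zeta_i.$$

For $1\le r\le a_R$, the point $(a_R-r)\zeta_i$ lies on the ray generated by $-\mathbf e_i$. So the gradient is $\zeta_i$ throughout $\sigma_R$, and the block ends with $y_i=0$ and $g_i=\zeta_i$. The last step of the cell gives $u_i=-h_i\zeta_i=\Pi_i^{-1/2}\mathbf e_i$, which completes the induction.

In particular, $u_j=B_j\delta\mathbf e_j$. The remaining stepsizes sum to $(B_j-1)/2$, so the gradient is $\delta\mathbf e_j$ from then on. We conclude that

$$f(x_T)=\frac{B_j-1}2\,\delta^2+\frac{\delta^2}2=\frac1{2\Pi_jB_j}=\frac{E_T}2.\qquad∎$$

### 3.4 Proof of Theorem 3

The cells of the first $T$ silver steps are $(S_i,1+\rho^{i-1})$, for the digits $b_i=1$ in decreasing order of $i$. Such a cell multiplies $\Pi$ by $\rho^2$, and its stepsizes sum to $\sqrt2\rho^i$. Theorem 2 and Lemma 7 now give the formula in (4).

The $k$-th denominator is less than $2\rho^k$. If $k\ge1$ and $b_{k-1}=0$, then the $k$-th term equals the previous one. So the maximum is attained at $k=0$ or at some $k$ with $b_{k-1}=1$. In both cases the denominator is at least $\rho^k$. The two-sided estimate follows, because

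$$n-M(T)=\min_{0\le k\le n}\Big(k+2\sum_{i\ge k}b_i\Big). \tag{15}$$

For the gradient, split the first $T+1$ steps into $m$ cells, so that $g_m=\nabla f(x_T)$. We claim that
$$a_{i+1}\|g_{i+1}\|\le h_i\|g_i\|\qquad(i<m).$$
If $\varphi(y_{i+1})\ge\varphi(y_i)$, this follows from (7) with $z=y_i$. Otherwise it follows from (8), since $a_{i+1}\le h_i$.

Hence $P_m\|g_m\|^2\le P_1\|g_1\|^2\le\|x_0-x^*\|^2$, where the last inequality is (6). Also $\sqrt{P_m}=\rho^{m-1+\nu(T+1)}=\rho^{s(T)}$. Equality holds for $f(x)=x^2/2$, because $\prod_{t<T}(\eta_t-1)=\rho^{-s(T)}$. ∎

### 3.5 Proofs of the corollaries

**Corollary 4.** For part 1, the lower bound is the term $k=0$ in (4). The upper bound holds because the right side of (15) is at least $s(T)$.

For part 2, let $T$ be uniform on $\{0,\dots,2^n-1\}$. The value $T=0$ has vanishing probability and can be ignored. Then $M(T)$ is the maximum of an $n$-step simple random walk. By the reflection principle and the central limit theorem, $M(T)/\sqrt n$ converges in distribution to $|Z|$. By (4),
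$$\log_\rho(T^pR_T)=M(T)+\log_2(T/2^n)+O(1),$$
and the middle term is bounded in probability. This proves the limit. The density statements follow, since a set has density zero if its density tends to zero along the powers of two.

For part 3, put $\gamma=\alpha/(2p)<1/2$. If $T<2^n$ and $R_T\ge T^{-\alpha}$, then (4) gives $M(T)\ge(1-2\gamma)n$. The walk ends at $n-2s(T)$. By reflection, the number of such $T$ is therefore at most
$$2\,\#\{T<2^n:s(T)\le\gamma n\}\le2\cdot2^{nH(\gamma)}.$$
Conversely, there are $2^{n(H(\gamma)+o(1))}$ integers $T\in[2^{n-1},2^n)$ with $s(T)=\lfloor\gamma(n-1)\rfloor$. Each of them satisfies $R_T\ge\rho^{-2s(T)}\ge T^{-\alpha}$. ∎

**Corollary 5.** Let $k_0=0$. For $n\ge1$, let $k_n$ be the largest integer $k\ge0$ with $2\rho^{2k}\le w(\sigma^{(n)})$. This chain is balanced everywhere, so Theorem 2 applies at all times.

Let $|\sigma^{(n)}|<T\le|\sigma^{(n+1)}|$, and put $A=w(\sigma^{(n+1)})$. Then $B_0\le2A-1$, and (3) gives $\Pi_1=A^2/\rho^{2k_n}$. This is at least $2A$ if $n\ge1$, and it equals $A^2\ge2A-1$ if $n=0$. Hence $\Pi_jB_j\ge\Pi_1\ge B_0$ for all $j\ge1$. It follows that $R_T=1/B_0$, which is the stated equality.

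For $n\ge1$, the block $S_k$ is appended only while the weight lies in $[2\rho^{2k},2\rho^{2k+2})$. Each copy adds $2^k$ steps and at least $\rho^k$ to the weight, so there are $O(\rho^k)$ copies. Therefore $T=O((2\rho)^{k_n})$, while $\sum_{t<T}\eta_t\ge\rho^{2k_n}$. Since $\rho=2^p$, this gives $\sum_{t<T}\eta_t=\Omega(T^{2p/(p+1)})$. ∎
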